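\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Global Position Constrained Adaptive Output Feedback Control of Robot Manipulators, with Peak Torque of Optimal Order at High Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive controller that uses only joint positions is designed for fully actuated rigid manipulators. Positions are measured exactly, the torque is not saturated, and friction grows at most linearly with the velocity. For every initial position inside prescribed error bounds, every initial velocity and every bounded disturbance, the tracking error stays inside the bounds, the torque is bounded, and the position and velocity errors tend to zero. No bound on the dynamics or on the initial velocity is used in choosing the gains. The adaptive gain and the parameter estimates are also bounded when the regression model is correct up to a square integrable residual. With a short start-up phase that takes one timing measurement, the peak torque is at most $C(1+v^2)/\delta$. Here $v$ is the unknown initial speed, $\delta$ is the initial relative distance to the bounds, and $C$ does not depend on the initial state. For large $v$ and the worst direction of the initial velocity, no controller can improve this order, even with full state feedback and an exact model.
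\end{abstract}

\section{Introduction}

Tracking control of manipulators from position measurements alone is a long-standing problem of robot control. Its main difficulty is that the Coriolis forces are quadratic in the unmeasured velocity. Early solutions used velocity observers \cite{NT90,BN93}. For arms with uncertain parameters, Burg et al.\ \cite{Burg97} combined a first order filter with the desired model compensation of \cite{SH90} and obtained semi-global tracking. Zhang et al.\ \cite{Zhang00} obtained global tracking by confining the filter output with a singular gain. Their gain condition needs bounds on the dynamics, and their tracking error is not constrained. More recently, Patil \cite{Patil26} proved semi-global exponential tracking under smooth disturbances when the inertia matrix is known.

Bounds on the error can be imposed through barrier Lyapunov functions \cite{Tee09}, funnel control \cite{IRS02} or prescribed performance control \cite{BR08}. When the velocity is measured, such bounds can be combined with asymptotic tracking \cite{VD19}. Less is known without it. Designs based on high-gain observers \cite{CK19,DBR20} need a sufficiently fast observer. The filter based funnel controllers of \cite{DSB25,SB26} assume a constant input matrix, which excludes a configuration dependent inertia. For Euler--Lagrange systems, Paul and Jagtap \cite{PJ26} use a difference quotient whose delay must be below a plant dependent threshold. Gkesoulis et al.\ \cite{Gk26} use a differentiator whose scale must be small enough for the plant. Both restrict the initial velocity, and neither asserts convergence to zero.

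The starting point of this paper is the theorem of Gul, Zergeroglu and Tatlicioglu \cite{GZT21}, which gives constrained, adaptive, asymptotic tracking from position measurements. That theorem is semi-global. Its gain must exceed a threshold that depends on bounds on the dynamics, on the unmeasured initial velocity and on the unknown initial parameter error. It assumes an exact regression model and no disturbance, and it does not quantify the torque.

The present work strengthens it in two steps. Theorem~\ref{T1} is global and has no plant dependent gain condition. It admits time-varying bounds, bounded disturbances and an inexact or absent regression model. The adaptive gain stays bounded if the model residual is square integrable, and grows at most like $\sqrt t$ otherwise. Theorem~\ref{T2} determines how much torque the constraint costs. After a start-up phase, the controller needs at most $C(1+v^2)/\delta$, while for large $v$ every controller needs at least $cv^2/\delta$ in the worst direction. We are not aware of an earlier position feedback design that attains this order. Both theorems assume exact position measurements, unsaturated actuators and friction of at most linear growth.

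Several ingredients are known. The filter, and the integration by parts that implements the update law, follow \cite{Burg97,GZT21}. A barrier on the filter output appears in \cite{Zhang00} and, in another form, in \cite{DSB25}. The gain law is the classical one of \cite{WB84}, and the leakage is a switching $\sigma$-modification \cite{IT86} with a growing radius. Three elements are added here:
\begin{itemize}
\item a filter that keeps the error in the convex hull of past filter outputs while its gain changes;
\item an inequality showing that large unmeasured energy forces the gain to increase;
\item a scaling of the barrier under which the estimates are uniform in the initial state.
\end{itemize}

\section{Manipulator Model and Its Properties}

Consider a manipulator with $n$ joints,
\begin{equation}
M(q)\ddot q+V_m(q,\dot q)\dot q+N(q,\dot q)+d(t)=\tau , \label{model}
\end{equation}
where $q\in\R^n$ is the joint position, $\tau$ is the input torque, $N$ collects gravity and friction, and $d$ is a disturbance. The Euclidean norm is written $|\cdot|$ and the maximum norm $|\cdot|_\infty$. The following properties are assumed.

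\begin{property}\label{P1}
The inertia matrix $M(q)$ is symmetric, positive definite and of class $C^2$.
\end{property}

\begin{property}\label{P2}
The matrix $V_m$ is formed from the Christoffel symbols of $M$. Hence $V_m(q,\xi)$ is linear in $\xi$, and
\begin{equation}
V_m(q,\xi)\zeta=V_m(q,\zeta)\xi,\qquad \dot M=V_m(q,\dot q)+V_m(q,\dot q)^T. \label{skew}
\end{equation}
\end{property}

\begin{property}\label{P3}
The map $N$ is locally Lipschitz, and $|N(q,\xi)|/(1+|\xi|)$ is bounded when $q$ ranges over a compact set and $\xi$ over $\R^n$. The disturbance $d$ is measurable and bounded.
\end{property}

The model in \cite{GZT21} has $N=G(q)+F_d\dot q$ and $d=0$. None of the bounds implied by these properties is known to the controller.

Let the desired trajectory $q_d$ be of class $C^2$, with $q_d,\dot q_d,\ddot q_d$ bounded. The torque that produces it,
\begin{equation}
\tau_d\triangleq M(q_d)\ddot q_d+V_m(q_d,\dot q_d)\dot q_d+N(q_d,\dot q_d)+d ,
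\end{equation}
is bounded and unknown. The designer supplies a $C^1$ matrix $Y_d(t)\in\R^{n\times p}$ with $Y_d$ and $\dot Y_d$ bounded. Any such matrix is allowed, including $Y_d=0$.

The intended choice is the desired regression matrix of a linearly parameterized arm, for which $\tau_d=Y_d\theta+d$ with an unknown constant $\theta$. For the model in \cite{GZT21}, this matrix has the required regularity when $q_d$ also has a bounded continuous third derivative.

\section{Control Objective, Controller Design and Error System}

Let $e\triangleq q_d-q$. The objective is to achieve $e\to0$ and $\dot e\to0$ with bounded torque, measuring only $q$, while
\begin{equation}
|e_i(t)|<\Delta_i(t),\qquad i=1,\dots,n, \label{obj}
\end{equation}
at all times. The positive bounds form a $C^2$ matrix $\Delta=\diag\{\Delta_i\}$ with $\Delta,\Delta^{-1},\dot\Delta,\ddot\Delta$ bounded. In terms of $x\triangleq\Delta^{-1}e$, condition \eqref{obj} reads $x\in\Omega\triangleq(-1,1)^n$.

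The controller is switched on at a time $t_0\ge0$ with $x(t_0)\in\Omega$. Its parameters $\nu\ge1$, $\delta\in(0,1]$, $k_0\ge1$ and $\hat\theta_0\in\R^p$ are arbitrary. The filter output $y$ and the gain $k$ are generated by
\begin{equation}
y=k(x-w),\qquad \dot k=|y|^2,\qquad \dot w=-w+\beta y,\qquad \beta\triangleq1-\frac1k+\frac{\dot k}{k^2}, \label{filter}
\end{equation}
with $k(t_0)=k_0$ and $w(t_0)=(1-1/k_0)x(t_0)$. Thus $y(t_0)=x(t_0)$. The torque is
\begin{equation}
\tau=Y_d\hat\theta+k\nu\Delta^{-1}K_y\,y,\qquad K_y\triangleq\diag\Big\{1+\frac{\delta}{(1-y_i^2)^2}\Big\}. \label{tau}
\end{equation}
With $W\triangleq\Delta Y_d$, the parameter estimate is
\begin{equation}
\hat\theta=\vartheta+\frac1kW^Ty,\qquad
\dot\vartheta=\frac1k\Big[\Big(1+\frac{\dot k}{k}\Big)W-\dot W\Big]^Ty-\hat\theta+\Pi(\hat\theta). \label{update}
\end{equation}
Here $\Pi$ is the projection onto the closed ball of radius $\sqrt k$ about the origin, and $\vartheta(t_0)$ is chosen so that $\hat\theta(t_0)=\hat\theta_0$. No velocity appears in \eqref{filter}--\eqref{update}.

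We call $M$, $N$, $\sup|d|$, $q_d$, $\Delta$, $Y_d$, $k_0$ and $\hat\theta_0$ the \emph{data}. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on the data. They never depend on $\nu$, $\delta$, $t_0$ or $t$. Differential relations hold almost everywhere.

The feedback term satisfies $K_y\,y=\nabla U(y)$ for the barrier
\begin{equation}
U(y)\triangleq\frac12\sum_{i=1}^n\Big(y_i^2+\frac{\delta y_i^2}{1-y_i^2}\Big).
\end{equation}
The Hessian of $U$ is diagonal, with entries $1+\delta(1+3y_i^2)/(1-y_i^2)^3\ge1$. It is bounded on $|y|_\infty\le1/2$, uniformly in $\delta$. The map $\nabla U:\Omega\to\R^n$ is a diffeomorphism, and $y^T\nabla U\ge\max\{U,|y|^2\}$. Since $\delta/(1-y_i^2)\le1+2U$, we also have
\begin{equation}
1-|y_i|\ge\frac{\delta}{2+4U(y)},\qquad (K_y)_{ii}\le1+\frac{(1+2U(y))^2}{\delta}. \label{level}
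\end{equation}

For the rest of this section, consider a solution on an interval that starts at $t_0$ and on which $y\in\Omega$. There $k\ge1$, $0\le\dot k\le n$ and $0\le\beta\le1+n$.

The coefficient $\beta$ is chosen so that $m\triangleq1-1/k$ solves $\dot m=-m+\beta$. Also $w(t_0)=m(t_0)y(t_0)$. Comparing the variation of constants formulas for $w_i$ and $m$ gives $|w_i(t)|\le m(t)\max_{[t_0,t]}|y_i|$. Because $x=w+y/k$, it follows that
\begin{equation}
|x_i(t)|\le\max_{t_0\le s\le t}|y_i(s)|<1. \label{hull}
\end{equation}
One barrier therefore confines both $y$ and $x$. In particular, $q$ lies in a fixed closed ball $\mathcal Q$ that contains all positions allowed by \eqref{obj}. On $\mathcal Q$ we have $m_1I\le M\le m_2I$ for some $m_1,m_2>0$.

Equation \eqref{update} has the form $\dot\vartheta=-\vartheta+\Pi(\hat\theta)+O(1)$. Since $|\Pi(\hat\theta)|\le\sqrt k$ and $k$ is nondecreasing,
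\begin{equation}
|\vartheta|+|\hat\theta|\le C\sqrt k. \label{thetabound}
\end{equation}

Differentiating $x=w+y/k$ gives $\dot y=k(\dot x+x-y)$. Define the unmeasured signal
\begin{equation}
\eta\triangleq\Delta(\dot x+x-my)=\dot e-a,\qquad a\triangleq\Delta(my-x)+\dot\Delta x. \label{eta}
\end{equation}
The filter and the update law then become
\begin{equation}
\dot y=-y+k\Delta^{-1}\eta,\qquad \dot{\hat\theta}=Y_d^T\eta-\hat\theta+\Pi(\hat\theta). \label{ydot}
\end{equation}

To find the dynamics of $\eta$, use \eqref{model} and \eqref{skew} to write $M\ddot e+V_m(q,\dot q)\dot e=\tau_d-\tau+h$, where
\[
h=[M(q)-M(q_d)]\ddot q_d+V_m(q,\dot q_d)\dot q-V_m(q_d,\dot q_d)\dot q_d+N(q,\dot q)-N(q_d,\dot q_d).
\]
We have $|h|\le C(|e|+|\dot e|)$. For the terms in $N$, this follows from the Lipschitz property when $|\dot e|\le1$ and from linear growth when $|\dot e|>1$. Substituting $\dot e=\eta+a$ yields
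\begin{equation}
M\dot\eta=-V_m(q,\dot q)\eta-kM\eta+\tau_d-\tau+\chi, \label{etadot}
\end{equation}
with $\chi\triangleq h-V_m(q,\dot q)a-M(\dot a-k\eta)$.

By \eqref{ydot}, $m\Delta\dot y=(k-1)\eta-m\Delta y$. The other terms of $\dot a$ are $O(|x|+|y|+|\dot x|)$, so $\dot a-k\eta=O(|\eta|+|x|+|y|)$. Moreover $|a|\le C(|x|+|y|)\le C$, which gives
\[
|V_m(q,\dot q)a|\le C(1+|\eta|)|a|\le C(|\eta|+|x|+|y|).
\]
Consequently
\begin{equation}
|\chi|\le C(|\eta|+|x|+|y|). \label{chi}
\end{equation}
The corresponding term in \cite{GZT21} has a quadratic bound and contains the barrier gain, which is unbounded near the constraint. The bound \eqref{chi} is linear. It holds for all velocities, all $k\ge1$ and all $y\in\Omega$.

\section{Analysis}

The assumptions of the two preceding sections are in force throughout.

\begin{theorem}\label{T1}
Choose any $\nu\ge1$, $\delta\in(0,1]$, $k_0\ge1$ and $\hat\theta_0$. For every $x(t_0)\in\Omega$ and every $\dot q(t_0)\in\R^n$, the closed loop \eqref{model}, \eqref{filter}--\eqref{update} has a unique solution on $[t_0,\infty)$. Let $b\ge1$ be any number with
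\begin{equation}
|\dot q(t_0)|^2\le b\nu,\qquad 1-|x(t_0)|_\infty\ge\delta/b. \label{b}
\end{equation}
Then the following statements hold, with $C$ depending only on the data and $b$.
\begin{enumerate}
\item[(i)] For all $t\ge t_0$,
\[
|x|_\infty\le1-\frac{\delta}{C},\qquad |\dot q|\le C\sqrt\nu,\qquad |\tau|\le\frac{C\nu}{\delta},\qquad k\le C\sqrt{1+t-t_0}.
\]
\item[(ii)] The errors satisfy $e(t)\to0$ and $\dot e(t)\to0$ as $t\to\infty$.
\item[(iii)] For each $\theta\in\R^p$ there is a constant $C_\theta$, depending only on the data, $b$ and $\theta$, such that
\[
k(t)\le C_\theta+4\int_{t_0}^t|\tau_d-Y_d\theta|^2\,ds.
\]
If $\tau_d-Y_d\theta\in\mathcal L_2$ for some $\theta$, then all closed-loop signals, including $k$, $K_y$ and $\hat\theta$, are bounded.
\end{enumerate}
\end{theorem}

A number $b$ satisfying \eqref{b} always exists, and the controller does not use it. The proof has five steps, in which constants may also depend on $b$.

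\medskip\noindent\emph{Step 1: global existence.}
Where $k>0$ and $y\in\Omega$, the closed-loop vector field is locally Lipschitz in the state, and measurable and locally bounded in time. Hence there is a unique maximal solution. Let
\[
E\triangleq\tfrac12\eta^TM\eta+\nu U(y).
\]
By \eqref{b}, $U(y(t_0))\le n(1+b)/2$ and $E(t_0)\le C\nu$. Equations \eqref{skew}, \eqref{tau}, \eqref{ydot} and \eqref{etadot} give
\begin{equation}
\dot E=-k\eta^TM\eta-\nu y^T\nabla U+\eta^T(\tau_d-Y_d\hat\theta+\chi). \label{Edot}
\end{equation}
By \eqref{thetabound} and \eqref{chi}, the last term is at most
\[
C|\eta|(\sqrt k+|\eta|)\le(k/2+C)\,\eta^TM\eta+C.
\]
So there is a constant $k_1$ such that
\begin{equation}
\dot E\le C(E+1)\ \text{ always},\qquad \dot E\le-E+C\ \text{ when }k\ge k_1. \label{Egrowth}
\end{equation}
Thus $E$ is bounded on bounded time intervals. On such intervals $y$ stays in a compact subset of $\Omega$ by \eqref{level}. The states are bounded there by \eqref{hull}--\eqref{eta} and $\dot k\le n$. The solution therefore exists for all $t\ge t_0$.

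\medskip\noindent\emph{Step 2: the energy is at most $C\nu$.}
The gain may never reach $k_1$, and $E$ is not measured. We show that large energy nevertheless makes $k$ increase.

Fix a smooth function $\psi:\R^n\to[0,1]$ that equals $1$ for $|y|\le1/4$ and $0$ for $|y|\ge1/2$. Consider a time interval on which $k\le k_1$ and $E\ge\nu$, and set
\[
P\triangleq y^T\Delta M\eta,\qquad Z\triangleq\psi(y)P/E.
\]
Since $E\ge\nu\ge1$, at times when $|y|\le1/2$ we have
\[
|\eta|+|\dot q|+|\dot y|\le C\sqrt E,\qquad |P|\le C|y|\sqrt E,\qquad |\tau|+|\dot E|\le CE.
\]
In particular $|Z|\le C$. By \eqref{skew} and \eqref{etadot},
\begin{equation}
\frac{d}{dt}(M\eta)=V_m(q,\dot q)^T\eta-kM\eta+\tau_d-\tau+\chi, \label{momentum}
\end{equation}
which is $O(E)$ at these times. With \eqref{ydot}, this gives $\dot P=k\eta^TM\eta+O(|y|E)$. The terms $\dot\psi P/E$ and $\psi P\dot E/E^2$ are both $O(|y|)$. Now use $k\ge1$, $\eta^TM\eta=2E-2\nu U$, $\nu U/E\le U\le C|y|$ and $\psi\ge1-4|y|$ to obtain
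\[
\dot Z\ge2\psi(y)-C|y|\ge2-C|y|.
\]
When $|y|>1/2$ we have $\dot Z=0$, so $\dot Z\ge2-C|y|$ still holds, provided $C\ge4$. Young's inequality now yields, on the whole interval,
\begin{equation}
\dot Z\ge1-C|y|^2=1-C\dot k. \label{Zdot}
\end{equation}
Integrating \eqref{Zdot} shows that the interval has length at most $T\triangleq C(1+k_1)$.

Suppose that $k(t)\le k_1$ and $E(t)>\nu$. Let $s$ be the last earlier time with $E(s)=\nu$, or $s=t_0$ if there is none. Then $t-s\le T$, and \eqref{Egrowth} gives $E(t)+1\le(E(s)+1)\exp(CT)\le C\nu$. Once $k\ge k_1$, the second inequality in \eqref{Egrowth} preserves a bound of this form. Hence $E\le C\nu$ for all $t\ge t_0$.

It follows that $U(y)\le C$. From \eqref{level}--\eqref{eta} and \eqref{tau},
\begin{equation}
|\eta|+|\dot q|\le C\sqrt\nu,\qquad |x|_\infty\le1-\frac\delta C,\qquad (K_y)_{ii}\le\frac C\delta,\qquad |\tau|\le\frac{Ck\nu}{\delta}. \label{first}
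\end{equation}

\medskip\noindent\emph{Step 3: the torque does not grow with $k$.}
If $k$ is unbounded, the two terms in \eqref{tau} need not be bounded separately, so we estimate their sum. Define $\bar y\in\Omega$ by
\[
\nabla U(\bar y)=-\frac{W\hat\theta}{k\nu},
\]
and put $z\triangleq y-\bar y$ and $g\triangleq\nabla U(y)-\nabla U(\bar y)$. Then $\tau=k\nu\Delta^{-1}g$.

By \eqref{thetabound}, \eqref{ydot} and \eqref{first}, $|\dot{\hat\theta}|\le C(\sqrt\nu+\sqrt k)$. Together with $\nabla^2U\ge I$, this gives
\begin{equation}
|\bar y|\le\frac{C}{\sqrt k},\qquad |\dot{\bar y}|\le\Big|\frac{d}{dt}\nabla U(\bar y)\Big|\le C. \label{ybar}
\end{equation}
Choose a constant $k_2\ge k_0$ such that $|\bar y|\le1/4$ when $k\ge k_2$. The estimates below concern the times, if any, at which $k\ge k_2$.

Let $B\triangleq U(y)-U(\bar y)-z^T\nabla U(\bar y)$. Strong convexity and Step 2 give
\[
\tfrac12|z|^2\le B\le z^Tg,\qquad |z|^2\le z^Tg,\qquad B\le C.
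\]
We claim that $-g^Ty\le C|z|$. Indeed, if $|y_i|\ge1/4$, then $g_iy_i\ge0$ by monotonicity. Otherwise $y_i$ and $\bar y_i$ both lie in $[-1/4,1/4]$, and $|g_i|\le C|z_i|$.

Since $\dot B=g^T\dot y-z^T\frac{d}{dt}\nabla U(\bar y)$, the claim and \eqref{ybar} give $\nu\dot B\le\eta^T\tau+C\nu|z|$. Also $|\tau_d+\chi|\le C\sqrt\nu$, so \eqref{etadot} yields
\begin{equation}
\frac{d}{dt}\Big(\tfrac12\eta^TM\eta+\nu B\Big)\le-k\eta^TM\eta+C\sqrt\nu\,|\eta|+C\nu|z|. \label{L1}
\end{equation}
Next, $\dot z=k\Delta^{-1}\eta+O(1)$ and $|V_m(q,\dot q)^T\eta|\le C\nu$. Hence \eqref{momentum} gives
\begin{align}
\frac{d}{dt}(z^T\Delta M\eta)&\le k\eta^TM\eta-kz^T\Delta M\eta-k\nu z^Tg+C|\eta|+C\nu|z|\nonumber\\
&\le Ck\,\eta^TM\eta-\tfrac12k\nu B+C|\eta|+C\nu|z|. \label{L2}
\end{align}
The second line uses $|z^T\Delta M\eta|\le\frac12|z|^2+C\eta^TM\eta$ and $|z|^2\le\nu z^Tg$.

Set
\[
L\triangleq\tfrac12\eta^TM\eta+\nu B+\mu z^T\Delta M\eta .
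\]
Take the constant $\mu>0$ so small that $\mu C\le1/2$ for the first constant in \eqref{L2}, and that $L$ lies between $1/2$ and $3/2$ times $\frac12\eta^TM\eta+\nu B$. Then $|\eta|^2+\nu|z|^2\le CL$ and $L\le C\nu$. Combining \eqref{L1} and \eqref{L2},
\[
\dot L\le-2ckL+C\sqrt{\nu L}\le-ckL+C\nu/k.
\]
Since $2k\dot kL\le Ck\nu$, we obtain
\[
\frac{d}{dt}(k^2L)\le k\,(C\nu-ck^2L).
\]
When $k$ first equals $k_2$, we have $k^2L\le C\nu$. A bound of this form therefore holds at all later times, and
\begin{equation}
|\eta|\le\frac{C\sqrt\nu}{k},\qquad |z|\le\frac Ck,\qquad |y|\le\frac{C}{\sqrt k}\qquad\text{when }k\ge k_2. \label{fast}
\end{equation}

Choose a constant $k_3\ge k_2$ such that $|y|\le1/2$ when $k\ge k_3$. For such $k$ we have $|g|\le C|z|$, so $|\tau|\le Ck\nu|z|\le C\nu$. For $k\le k_3$, \eqref{first} gives $|\tau|\le C\nu/\delta$. Finally, $k\dot k=k|y|^2\le C$ at all times by \eqref{fast}, so $k^2\le C(1+t-t_0)$. This proves (i).

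\medskip\noindent\emph{Step 4: convergence.}
If $k\to\infty$, then $y\to0$ and $\eta\to0$ by \eqref{fast}.

Suppose instead that $k$ is bounded. We use Barbalat's lemma: a uniformly continuous function whose integral over $[t_0,\infty)$ converges tends to zero. Here $y\in\mathcal L_2$ by \eqref{filter} and $\dot y$ is bounded, so $y\to0$. By \eqref{etadot}, $\dot\eta$ is essentially bounded, so $\dot y=-y+k\Delta^{-1}\eta$ is Lipschitz in time. The lemma gives $\dot y\to0$, and hence $\eta\to0$.

In both cases $w\to0$ by \eqref{filter}. Thus $x=w+y/k\to0$, $e\to0$ and $\dot e=\eta+a\to0$, which proves (ii).

\medskip\noindent\emph{Step 5: the gain.}
Fix $\theta$, and put $\tilde\theta\triangleq\theta-\hat\theta$, $r\triangleq\tau_d-Y_d\theta$ and $\alpha\triangleq(1+n)^{-2}$. Consider the barrier Lyapunov function
\[
V\triangleq E+\tfrac12|\tilde\theta|^2+\tfrac\alpha2|w|^2.
\]
The vector $\hat\theta-\Pi(\hat\theta)$ is a nonnegative multiple of $\hat\theta$, and it vanishes unless $|\hat\theta|>\sqrt k$. Hence $\tilde\theta^T(\hat\theta-\Pi(\hat\theta))\le0$ when $k\ge|\theta|^2$. Also $\alpha w^T\dot w\le-\frac\alpha2|w|^2+\frac12|y|^2$. For $k\ge|\theta|^2$, equations \eqref{ydot}, \eqref{chi} and \eqref{Edot} therefore give
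\[
\dot V\le-km_1|\eta|^2-\tfrac\nu2|y|^2-\tfrac\alpha2|w|^2+C|\eta|(|\eta|+|y|+|w|)+|\eta||r|.
\]
By Young's inequality, there is a constant $k_4\ge\max\{k_0,|\theta|^2\}$, depending only on the data and $\theta$, such that
\begin{equation}
\dot V\le-\tfrac\nu4|y|^2+|r|^2=-\tfrac\nu4\dot k+|r|^2\qquad\text{when }k\ge k_4. \label{Vdot}
\end{equation}
If $k$ never reaches $k_4$, the bound in (iii) is immediate. Otherwise let $t_4$ be the first time at which it does. Step 2 and \eqref{thetabound} give $V(t_4)\le C_\theta\nu$. Integrating \eqref{Vdot} from $t_4$, and using $V\ge0$ and $\nu\ge1$, gives the bound in (iii).

When $k$ is bounded, the other signals are bounded by \eqref{thetabound}, \eqref{first} and the closed-loop equations. This completes the proof of Theorem~\ref{T1}.\hfill$\square$

\medskip
The constants in Theorem~\ref{T1} depend on the initial state only through $b$. They become independent of it when $\nu$ is comparable to one plus the squared initial speed, and $\delta$ to the initial margin. The following \emph{start-up rule} arranges this from position measurements.
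\begin{enumerate}
\item At $t=0$, set $\delta\triangleq1-|x(0)|_\infty$ and apply $\tau=0$.
\item Let $t_0$ be the first time in $(0,1]$ at which $|x(t)-x(0)|=\frac\delta2\sqrt t$, or $t_0=1$ if there is none.
\item At $t_0$, switch on \eqref{filter}--\eqref{update} with this $\delta$ and with $\nu\triangleq1+\delta^2/t_0$.
\end{enumerate}

\begin{theorem}\label{T2}
There are positive constants $C$, $c$ and $v_0$, depending only on the data, with the following properties. Let $x(0)\in\Omega$ and $\delta=1-|x(0)|_\infty$.
\begin{enumerate}
\item[(a)] For every initial velocity, with $v=|\dot q(0)|$, the controller with the start-up rule gives
\[
|x(t)|_\infty\le1-\frac\delta C,\qquad |\dot q(t)|\le C(1+v),\qquad |\tau(t)|\le C\,\frac{1+v^2}{\delta}\qquad\text{for all }t\ge0.
\]
Statements (ii) and (iii) of Theorem~\ref{T1} hold, with $C_\theta$ independent of the initial state.
\item[(b)] For every $v\ge v_0$ there is an initial velocity of norm $v$ with the following property. Every bounded measurable torque under which \eqref{obj} holds on $[0,1]$ satisfies
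\[
\operatorname*{ess\,sup}_{0\le t\le1}|\tau(t)|\ge c\,\frac{v^2}{\delta}.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of (a).}
During the start-up, $|x|_\infty\le1-\delta/2$, so $q\in\mathcal Q$. By \eqref{skew} and Property~\ref{P3},
\[
\frac{d}{dt}\Big(\tfrac12\dot q^TM\dot q\Big)=-\dot q^T(N+d)\le C(1+\dot q^TM\dot q).
\]
The solution therefore exists throughout the start-up, and there
\begin{equation}
|\dot q|+|\dot x|\le C(1+v),\qquad |\ddot x|\le C(1+v)^2. \label{coast}
\end{equation}
In particular, $|x(t)-x(0)|<\frac\delta2\sqrt t$ for small $t>0$, so $t_0$ is well defined and positive.

If $t_0<1$, then $\frac\delta2\sqrt{t_0}\le C(1+v)t_0$, which gives $\nu\le C(1+v^2)$. If $t_0=1$, then $\nu\le2$.

For the reverse bound, put $v_x\triangleq|\dot x(0)|$ and note that $1+v\le C(1+v_x)$. Suppose that $v_x\ge1$ and $t_0\ge t_*\triangleq\delta^2/v_x^2$. Taylor's formula and \eqref{coast} give
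\[
\frac{\delta^2}{v_x}-C\frac{\delta^4}{v_x^2}\le|x(t_*)-x(0)|\le\frac\delta2\sqrt{t_*}=\frac{\delta^2}{2v_x},
\]
and hence $v_x\le2C$. So either $v_x$ is bounded by a constant, or $t_0<t_*$ and $\nu\ge v_x^2$. As $\nu\ge1$, both cases give $1+v^2\le C\nu$.

It follows that \eqref{b} holds at $t_0$ with a number $b$ that depends only on the data. Theorem~\ref{T1} and the bound $\nu\le C(1+v^2)$ now give (a).

\medskip\noindent\emph{Proof of (b).}
Let $A$ denote the essential supremum of $|\tau|$ on $[0,1]$. Throughout, $v\ge v_0$ with $v_0\ge1$ sufficiently large.

We first treat small $\delta$. Choose $i$ with $|x_i(0)|=1-\delta$. Assume $x_i(0)\ge0$, the other sign being symmetric. Let $\dot q_i(0)=-v$, with the other joints at rest. As long as $|\dot q-\dot q(0)|\le v/2$, we have
\[
\dot x_i=\frac{\dot q_{d,i}-\dot q_i-\dot\Delta_ix_i}{\Delta_i}\ge c_1v
\]
for a constant $c_1>0$. The constraint thus forces $|\dot q-\dot q(0)|$ to reach $v/2$ at a first time $t_1\le\delta/(c_1v)\le1$. On $[0,t_1]$, equation \eqref{model} gives $|\ddot q|\le C(A+v^2)$. Therefore $v/2\le C(A+v^2)\delta/(c_1v)$, that is,
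\[
A\ge\Big(\frac{c_2}{\delta}-1\Big)v^2
\]
for a constant $c_2>0$. This proves (b) when $\delta\le c_2/2$.

When $\delta>c_2/2$, it suffices to prove $A\ge cv^2$. Let $\mathcal Q'$ be the closed ball concentric with $\mathcal Q$ whose radius is larger by one. By compactness, there is a shortest curve $\gamma$ in $\mathcal Q'$ from $q(0)$ to $\partial\mathcal Q'$ for the Riemannian metric $M$. It meets the boundary only at its endpoint, so it is a geodesic. Parameterize it so that
\[
M(\gamma)\gamma''+V_m(\gamma,\gamma')\gamma'=0,\qquad |\gamma'(0)|=1.
\]
The quantity $\gamma'^TM(\gamma)\gamma'$ is constant, and $\gamma$ is no longer than a straight segment to the boundary. Hence $|\gamma'|\le C$, and $\gamma$ reaches $\partial\mathcal Q'$ at a parameter value $s_1\le C$. Both bounds are uniform in $q(0)\in\mathcal Q$, and we may assume $s_1\le v_0$.

Take $\dot q(0)=v\gamma'(0)$, and put $\xi(s)\triangleq q(s/v)$ for $0\le s\le s_1$. Then $\xi$ stays in $\mathcal Q$, has the same initial position and velocity as $\gamma$, and solves
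\[
M(\xi)\xi''+V_m(\xi,\xi')\xi'=v^{-2}\big(\tau-N(\xi,v\xi')-d\big).
\]
While $|\xi'-\gamma'|\le1$, the right side has norm at most $\varepsilon\triangleq A/v^2+C/v$. On that interval Gronwall's inequality gives
\[
|\xi-\gamma|+|\xi'-\gamma'|\le C_1\varepsilon
\]
for a constant $C_1$. If $C_1\varepsilon<1$, this estimate persists up to $s_1$ and yields $|\xi(s_1)-\gamma(s_1)|<1$. That is impossible, because $\xi(s_1)\in\mathcal Q$ and $\gamma(s_1)\in\partial\mathcal Q'$. Hence $\varepsilon\ge1/C_1$, and $A\ge v^2/(2C_1)$ when $v_0$ is large enough.\hfill$\square$

\begin{remark}
In the setting of \cite{GZT21}, the bounds $\Delta_i$ are constant and $\tau_d=Y_d\theta$. Provided that $\dot Y_d$, which both update laws use, is bounded, Theorem~\ref{T1} gives the conclusions stated there: the constraints hold, all signals are bounded and the error converges. It gives them for every initial velocity and every parameter vector, with one fixed choice of gains and without the start-up rule.
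\end{remark}

\begin{remark}
Part (b) of Theorem~\ref{T2} concerns arbitrary torque signals. It therefore applies to controllers that know the model, the disturbance and the full state. It also shows that a result for all initial velocities is impossible with saturated actuators. Only the order $v^2/\delta$ is shown to be optimal, and only for $v\ge v_0$. The constants in (a) and (b) are not matched.
\end{remark}

\section{Example}

The following illustration is analytical, and no numerical experiment is reported. Take one joint, $J\ddot q=\tau$, with $q_d=0$ and a constant bound $\Delta$. A motion toward the nearer bound at speed $v$ must stop within the distance $\delta\Delta$. By the work--energy relation, its peak torque is at least $Jv^2/(2\delta\Delta)$. Theorem~\ref{T2}(a) attains this order without knowledge of $J$ or $v$.

For comparison, let the logarithmic barrier term $Ke/(\Delta^2-e^2)$ of \cite{GZT21} act alone, with a fixed gain $K$. A joint that starts at $e=0$ with speed $v$ turns where $\Delta^2-e^2=\Delta^2\exp(-Jv^2/K)$. Its peak torque is therefore asymptotic to $(K/\Delta)\exp(Jv^2/K)$. The weights $\nu$ and $\delta$ in \eqref{tau} prevent such growth by keeping the turning point at a distance of order $\delta$ from the bound.

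\section{Conclusions}

A position feedback adaptive controller was shown to give constrained asymptotic tracking with bounded torque for rigid manipulators whose friction grows at most linearly. The result holds for all initial velocities and all bounded disturbances, and it needs no plant dependent gain condition. The gain remains bounded when the model residual is square integrable. With one timing measurement at start-up, the peak torque has the best possible worst-case order in the initial speed and margin, for large speeds.

The analysis assumes noise-free positions and gives no convergence rate. Under a persistent model residual the gain may grow without bound, although the torque does not. Measurement noise and the sharp constant in the torque bound are left for further study.

\end{document}
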